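# The Rate-Distortion Formula for Mixed States Can Jump at Zero Distortion

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study unassisted compression of an ensemble of mixed states when the encoder holds side information and the error is measured copy by copy. Khanian, Kuroiwa and Leung expressed the optimal rate at every distortion $D>0$ as a regularized entanglement of purification $g(D)$, and left open whether $g$ is continuous at $D=0$. We settle this for distortions that vanish only on the ideal state. With classical side information, $g$ is continuous at zero. With non-orthogonal side information it can jump, even when the signal is one bit. Among sources with commuting $d$-dimensional signals and $g(0^+)\le r$, the supremum of $g(0)$ is $(1-2^{-r})\log d$, to within four qubits. The proof evaluates the regularized entanglement of purification of a classical distribution to within two bits. For a uniformly random subset of $\{1,\dots,d\}$ of size $\lambda d$ and a uniformly random element of it, the value is $(1-\lambda)\log d$, whereas the mutual information is $\log(1/\lambda)$. This also determines, up to an additive constant, how far block-error visible compression of commuting states can exceed its per-copy counterpart.

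## I. Introduction

*Quantum data compression* asks how many qubits per signal a sender must transmit for a receiver to reproduce a source. For pure signals the answer is the von Neumann entropy [2]. For mixed signals it depends on what the sender knows. Koashi and Imoto solved the *blind* case, in which she receives only the signal [3]. In the *visible* case she knows its label. The optimal rate under vanishing block error is then the regularized entanglement of purification $E_p^\infty$ [4–6].

*Rate-distortion theory* measures the error on each copy separately [7, 8]. Khanian, Kuroiwa and Leung [1] developed it for mixed-state ensembles with quantum side information at the encoder, a model that contains both cases above. They proved that the unassisted rate-distortion function $\mathscr R(D)$ equals a regularized, optimized entanglement of purification $g(D)$ for all $D>0$.

At $D=0$ they proved that $g(0)$ is achievable, and that it is optimal for blind sources. They left open whether $g$ is continuous there in general [1, Remark 18 and Appendix B]. They also noted that no direct connection was known between their visible rate-distortion function and the block-error rate [1, Sec. V].

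This paper determines how far their formula extends to the endpoint. We assume a *faithful* distortion, one that vanishes only on the ideal state. Our results are as follows.

First, the hypothesis $D>0$ cannot be removed. For every $d\ge2$ and $r>0$ we construct a source with commuting $d$-dimensional signals for which
$$
\mathscr R(0)=g(0^+)\le r,\qquad g(0)\ge(1-2^{-r})\log d-4 .
$$
Conversely, commuting signals with $\mathscr R(0)\le r$ always have $g(0)\le(1-2^{-r})\log d+1$ (Theorem 10). A source can thus be compressible to seven qubits per copy in every dimension, while the formula exceeds $0.99\log d-4$. A jump already occurs for $d=2$ (Theorem 13).

Second, there is no jump when the side information is classical, whether or not the signals commute (Theorem 14). In particular, the formula holds at $D=0$ for every visible source. It can fail only strictly between the blind and visible cases.

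Third, for visible sources of commuting $d$-dimensional states with $\mathscr R(0)\le r$, the largest block-error rate is also $(1-2^{-r})\log d$, to within three qubits (Corollary 9).

The main difficulty is to bound an entanglement of purification from below at all block lengths. A single-copy bound is not enough, since $E_p$ is not additive [15]. The standard asymptotic bound for visible compression is the Holevo quantity [10]. Christandl and Winter evaluated $E_p^\infty$ for states supported on the symmetric or antisymmetric subspace, where it can be far above the mutual information [11]. Polloreno characterized the ensembles whose visible rate with shared randomness exceeds the Holevo quantity [12]; commuting ensembles are not among them. One-shot bounds are known for flat quantum states [13], and for classical distributions through positive semidefinite rank [14]. To our knowledge, none of these gives the asymptotic estimate for a classical distribution that we need.

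Koashi and Imoto found a different zero-error gap in blind compression, between expected code length and entropy [16]. The gap here concerns the entropy itself.

Our proofs borrow several ideas. Writing entropies as integrals of log-determinants comes from work on the quantum Jensen–Shannon divergence and the S-divergence [17]. Our source was suggested by the fact that extremal marginals determine a joint channel [18]. The continuity proof enlarges a subspace as in the quantum blowing-up lemma [19], and approximates projectors by polynomials as in [20, 21].

Sections II and III give the background and the setup. Section IV proves the entropy bound, constructs the jump, and treats classical side information, in that order. Section V discusses consequences for [1].

## II. Background and Notations

All systems are finite dimensional, $\log$ has base two, and $h$ is the binary entropy. We write $S(\omega\|\sigma)$ for the relative entropy and $[d]=\{1,\dots,d\}$. For $t\subseteq[d]$, let $\mathbb C^t=\operatorname{span}\{|c\rangle:c\in t\}$. If $B=\mathbb C^d$, then $\hat B$ denotes the outcome of measuring $B$ in the standard basis.

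When $W_1,\dots,W_n$ are in a product state, strong subadditivity gives
$$
I(V:W_1\cdots W_n)\ge\sum_i I(V:W_i). \tag{1}
$$

The entanglement of purification $E_p(B:W)_\tau$ is the minimum of $S(BF)$ over purifications of $\tau^{BW}$ on $BFWF'$. It is continuous, subadditive, and monotone under local channels [6]. Its regularization is $E_p^\infty(\tau)=\inf_n\frac1nE_p(\tau^{\otimes n})$.

**Lemma 1.** *Let $\dim B=d$ and $I=I(B:W)_\tau$. Then*
$$E_p(B:W)_\tau\le 1+2(1-2^{-I})\log d.$$
*If $B$ is classical, the factor $2$ can be omitted.*

*Proof.* Consider the canonical purification $|\sqrt\tau\rangle$ on $BB'WW'$. Its overlap with the product vector $|\sqrt{\tau^B}\rangle|\sqrt{\tau^W}\rangle$ is
$$\operatorname{Tr}\sqrt\tau\sqrt{\tau^B\otimes\tau^W}\ge2^{-I/2},$$
because the Petz–Rényi divergence of order $1/2$ is at most the relative entropy. Its marginal on $BB'$ therefore has an eigenvalue of at least $2^{-I}$. That marginal has rank at most $d^2$, and at most $d$ if $B$ is classical. Finally, a state of rank at most $m$ with an eigenvalue of at least $\mu$ has entropy at most $1+(1-\mu)\log m$. ∎

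We use two published theorems.

**Theorem 2 (Koashi–Imoto [3]).** *The joint support of a finite family of states $\{\rho_x\}$ has a decomposition $\bigoplus_cN_c\otimes Q_c$ in which*
$$\rho_x=\bigoplus_c p(c|x)\,\omega_c\otimes\rho_{xc},$$
*with each $\omega_c$ of full rank on $N_c$. Every channel that fixes all the $\rho_x$ acts on operators on $N_c\otimes Q_c$ as $\Lambda_c\otimes\mathrm{id}$, where $\Lambda_c$ is a channel that fixes $\omega_c$.*

**Theorem 3 (Measurement compression [22]).** *Let $\psi^{VW}$ be pure, let $\mathcal N$ be a measurement of $V$ with outcome $B$, and put $\tau^{BW}=\mathcal N(\psi)$. For every $R>I(B:W)_\tau$ there are measurements $\mathcal N^{(n)}$ of $V^n$ with outcome $B^n$ such that*
$$\|\mathcal N^{(n)}(\psi^{\otimes n})-\tau^{\otimes n}\|_1\to0,$$
*and each $\mathcal N^{(n)}$ is a convex combination of measurements with at most $2^{nR}$ nonzero elements.*

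We also need a known fact about polynomials [20]. A short proof is included in Appendix A.

**Lemma 4.** *For each $\alpha\in(0,1)$ there is $\gamma>0$ such that, for all large $n$, some real polynomial $f$ of degree at most $\alpha n$ satisfies $f(0)=1$ and $|f(w)|\le2^{-\gamma n}$ for $w=1,\dots,n$.*

## III. Setup for Coding at Zero Distortion

We work in the model of [1]. A *source* is a finite ensemble
$$\{p_x,\ \rho_x^A\otimes|j_x\rangle\langle j_x|^J\}_{x\in\Sigma},\qquad p_x>0 .$$
The $\rho_x$ are the *signals*, and $d=\dim A$. The side information is *classical* if any two of the states $|j_x\rangle\langle j_x|$ are equal or orthogonal. The source is blind if they are all equal, and visible if they are pairwise orthogonal. The label is stored in an inaccessible register $X$. We fix a purification $\psi^{AJW}$ of $\rho^{AJX}$, with $X$ contained in $W$.

Alice encodes $A^nJ^n$ into a quantum message $M$, which Bob decodes into $B^n$, where $B\cong A$. They share neither entanglement nor randomness. A *distortion* $\Delta$ is a nonnegative, continuous, convex function of states on $BX$. Unless stated otherwise it is *faithful*, meaning that it vanishes exactly at the ideal state $\rho^{BX}$. Infidelity and trace distance are examples.

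A code has rate $\frac1n\log\dim M$ and distortion $\frac1n\sum_i\Delta(\xi^{B_iX_i})$, where $\xi$ is its output. The function $\mathscr R(D)$ is the least asymptotic rate of codes with distortion at most $D+o(1)$. Define
$$
g_k(D)=\frac1k\min_{\mathcal N_k}E_p(B^k:W^k)_{\mathcal N_k(\psi^{\otimes k})},\qquad
g(D)=\lim_kg_k(D)=\inf_kg_k(D),
$$
where $\mathcal N_k:A^kJ^k\to B^k$ ranges over channels with distortion at most $D$.

Theorem 17 of [1] states that $\mathscr R(D)=g(D)$ for $D>0$. Before any appeal to continuity, its proof gives $g(D')\le\mathscr R(D)\le g(D)$ for $0\le D<D'$. A diagonal choice of codes shows that $\mathscr R$ is right-continuous. Hence
$$
\mathscr R(0)=g(0^+)\le g(0). \tag{2}
$$
The formula is therefore valid at zero exactly when $g$ is continuous there.

**Definition 5.** A channel $A^nJ^n\to B^nF$ is *exact* if its output on the source has marginal $\rho^{BX}$ on every pair $B_iX_i$. A channel $\mathcal N:AJ\to B$ is *feasible* if $\mathcal N(\rho_x\otimes|j_x\rangle\langle j_x|)=\rho_x$ for all $x$.

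Every purification of the output of a channel arises by splitting the environment of a Stinespring dilation. Thus
$$
g(0)=\inf\Big\{\tfrac1nS(B^nF):\ n\ge1,\ \text{the channel }A^nJ^n\to B^nF\text{ is exact}\Big\}. \tag{3}
$$

We will use the following observation twice. Take codes with rate at most $\mathscr R(0)+o(1)$ and vanishing distortion. Let Alice apply a uniformly random cyclic shift and include it in the message, so that Bob can undo it. This costs $\log n$ qubits. When the other inputs are in the average source state, every position now sees the same channel $\mathcal N_n:AJ\to B$. By convexity, the distortion of $\mathcal N_n$ tends to zero. By compactness and faithfulness, a subsequence of the $\mathcal N_n$ converges to a feasible channel. We call the codes in this subsequence an *optimal sequence*.

**Lemma 6.**

*(a) Some feasible channel has $I(B:W)\le2\mathscr R(0)$.*

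*(b) If all signals are diagonal, then $\mathscr R(0)$ is the minimum of $I(B:W)$ over feasible channels with diagonal outputs.*

This follows from Theorem 3 and a standard converse, as shown in Appendix B. For a visible source with commuting signals, (b) gives $\mathscr R(0)=I(X:B)_\rho$, a result of Winter [9].

## IV. Main Results

### A. An Entropy Bound for Sampling from a Subset

A *two-block pinching* is a map $\mathcal P(\sigma)=\Pi\sigma\Pi+(1-\Pi)\sigma(1-\Pi)$, where $\Pi$ is a projector. It increases entropy by
$$S(\mathcal P\sigma)-S(\sigma)=S(\sigma\|\mathcal P\sigma).$$
It is well known that this is at most $S(\sigma\|\omega)$ for every block-diagonal state $\omega$. We need the same bound with the arguments reversed.

**Lemma 7.** *Let $\mathcal P_1,\dots,\mathcal P_m$ be commuting two-block pinchings, and let $\omega_l$ be a state fixed by $\mathcal P_l$. Then every state $\sigma$ satisfies*
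$$
\sum_{l=1}^mS(\omega_l\|\sigma)\ge S(\mathcal P_1\cdots\mathcal P_m\sigma)-S(\sigma).
$$

*Proof.* First let $m=1$, and drop the index. For positive definite $N\times N$ matrices, put
$$
\ell(\Omega,\Gamma)=\operatorname{Tr}\Omega\Gamma^{-1}-N-\ln\det\Omega+\ln\det\Gamma .
$$
For scalars $u,v\ge0$, the function $\ell(u+t,v+t)$ of $t$ has antiderivative $-(u+t)\ln\frac{u+t}{v+t}$. Its integral over $t>0$ is therefore $u\ln(u/v)-u+v$.

If $\omega$ and $\sigma$ have eigenpairs $(u_a,e_a)$ and $(v_b,f_b)$, then
$$\ell(\omega+t,\sigma+t)=\sum_{a,b}|\langle e_a|f_b\rangle|^2\,\ell(u_a+t,v_b+t).$$
Consequently, for any two states,
$$
(\ln2)\,S(\omega\|\sigma)=\int_0^\infty\ell(\omega+t,\sigma+t)\,dt . \tag{4}
$$

Fix $t>0$ and set $\Omega=\omega+t$ and $\Gamma=\sigma+t$. Let $\Gamma'=(2\Pi-1)\Gamma(2\Pi-1)$. Then $\mathcal P\Gamma=\frac12(\Gamma+\Gamma')$, and
$$
\mathcal P(\Gamma^{-1})=\tfrac12(\Gamma^{-1}+\Gamma'^{-1})=\Gamma^{-1}(\mathcal P\Gamma)\Gamma'^{-1}.
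$$
Hence $\det\mathcal P(\Gamma^{-1})=\det(\mathcal P\Gamma)/(\det\Gamma)^2$. This is where we use that there are only two blocks.

Since $\mathcal P\Omega=\Omega$ and $y-1\ge\ln y$,
$$
\operatorname{Tr}\Omega\Gamma^{-1}-N=\operatorname{Tr}\Omega\,\mathcal P(\Gamma^{-1})-N\ge\ln\det\Omega+\ln\det\mathcal P(\Gamma^{-1}).
$$
It follows that
$$
\ell(\Omega,\Gamma)\ge\ln\det\mathcal P\Gamma-\ln\det\Gamma=\ell(\Gamma,\mathcal P\Gamma),
$$
where the equality uses $\operatorname{Tr}\Gamma(\mathcal P\Gamma)^{-1}=N$. Integrating and applying (4) gives $S(\omega\|\sigma)\ge S(\sigma\|\mathcal P\sigma)$.

For general $m$, let $\mathcal Q_l=\mathcal P_1\cdots\mathcal P_l$, with $\mathcal Q_0$ the identity. Data processing and commutativity give
$$
S(\omega_l\|\sigma)\ge S(\sigma\|\mathcal P_l\sigma)\ge S(\mathcal Q_{l-1}\sigma\|\mathcal P_l\mathcal Q_{l-1}\sigma)=S(\mathcal Q_l\sigma)-S(\mathcal Q_{l-1}\sigma).
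$$
Summing over $l$ proves the lemma. ∎

**Theorem 8 (Subset sampling).** *Let $1\le s\le d$ and $\lambda=s/d$. Let $T_1,\dots,T_n$ be independent, uniformly random $s$-element subsets of $[d]$. Consider a classical-quantum state on $T^n$ and $B^nF$ in which $\hat B_i\in T_i$ with certainty for every $i$. Suppose that $H(\hat B^n|T^n)\ge n(\log s-\eta)$, where $\eta\ge0$. Then*
$$
\frac1nS(B^nF)\ \ge\ \frac1{d+1}\sum_{k=s+1}^d(\log k-\eta)\ \ge\ (1-\lambda)\Big(\log d-\eta-\frac53\Big).
$$

*Proof.* Write $V=B^nF$. Generate each $T_i$ from $[d]$ by deleting uniformly random elements one at a time, independently for different $i$. Let $U_k$ be the list of the $n$ remaining sets when they have size $k$. Thus $U_d$ is constant, $U_s=T^n$, and $U_d\to\cdots\to U_s\to V$ is a Markov chain. Put $S_k=S(V|U_k)$.

Fix $k>s$, and let $C_i$ be the next element deleted in position $i$. The Markov property gives
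$$S_k-S_{k-1}=I(V:C^n|U_k).$$
Condition on $U_k=u=(u_1,\dots,u_n)$, and let $\sigma_u$ be the state of $V$. Let $\sigma_{u,i,c}$ be its state when we also condition on $C_i=c$. The $C_i$ are independent and uniform on the $u_i$, so (1) gives
$$
I(V:C^n|U_k=u)\ge\frac1k\sum_{i=1}^n\sum_{c\in u_i}S(\sigma_{u,i,c}\|\sigma_u).
$$

A deleted element is never observed. Hence $\sigma_{u,i,c}$ is annihilated by the projector $|c\rangle\langle c|^{B_i}$, and is fixed by the associated two-block pinching. These pinchings commute. Their product acts on $\sigma_u$ as the complete dephasing of $B^n$, and so produces a state of entropy at least $H(\hat B^n|U_k=u)$. Applying Lemma 7 and averaging over $u$, we obtain
$$
S_k-S_{k-1}\ge\frac1k\big(H(\hat B^n|U_k)-S_k\big). \tag{5}
$$

Given $U_k$, the list $T^n$ is uniform on $\binom ks^n$ values. Given $\hat B^n$ as well, at most $\binom{k-1}{s-1}^n$ values remain. Thus $I(\hat B^n:T^n|U_k)\ge n\log(k/s)$, and
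$$
H(\hat B^n|U_k)=H(\hat B^n|T^n)+I(\hat B^n:T^n|U_k)\ge n(\log k-\eta).
$$
Inequality (5) now becomes
$$(k+1)S_k-kS_{k-1}\ge n(\log k-\eta).$$
Sum this over $k=s+1,\dots,d$. Since $S_s\ge0$ and $S_d=S(V)$, the first claimed inequality follows.

For the second, the geometric mean of $s+1,\dots,d$ is at least $(d!)^{1/d}\ge d/e$. The middle expression in the theorem is therefore at least
$$
\frac{d-s}{d+1}\Big(\log\frac de-\eta\Big)\ge(1-\lambda)\Big(\log\frac de-\frac{\log(d/e)}{d+1}-\eta\Big).
$$
Finally, $\frac{\log(d/e)}{d+1}\le e^{-2}\log e$ and $(1+e^{-2})\log e<5/3$. ∎

**Corollary 9 (Block error versus per-copy error).**

*(a) Let $T$ be a uniformly random $s$-element subset of $[d]$, let $B$ be uniform on $T$, and put $\lambda=s/d$. Then $I(B:T)=\log(1/\lambda)$, and*
$$
(1-\lambda)(\log d-2)\le E_p^\infty(B:T)\le(1-\lambda)\log d+1 .
$$

*(b) Let $d\ge2$ and $r>0$. Consider visible sources with commuting $d$-dimensional signals and $\mathscr R(0)\le r$. Their unassisted rate under vanishing block error is always at most $(1-2^{-r})\log d+1$. For one of them it is at least $(1-2^{-r})\log d-3$.*

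*Proof.* (a) The upper bound is Lemma 1. For the lower bound, take any purification of $n$ copies on $B^nFT^nF'$, measure $T^n$, and discard $F'$. This leaves $S(B^nF)$ unchanged, and Theorem 8 applies with $\eta=0$.

(b) The block-error rate is $E_p^\infty(B:X)$ [5], and $\mathscr R(0)=I(X:B)$. Lemma 1 gives the upper bound. For the lower bound, use (a) with $s=\lfloor2^{-r}d\rfloor+1\le d$. Then $2^{-r}<\lambda\le2^{-r}+1/d$, so
$$
\log(1/\lambda)<r,\qquad(1-\lambda)\log d\ge(1-2^{-r})\log d-1. \tag{6}
$$
These inequalities and (a) prove the claim. ∎

### B. The Jump at Zero Distortion

**Theorem 10 (Size of the jump).** *Let $d\ge2$ and $r>0$, and let the distortion be faithful.*

*(a) There is a source with commuting $d$-dimensional signals such that*
$$g(0^+)=\mathscr R(0)\le r\qquad\text{and}\qquad g(0)\ge(1-2^{-r})\log d-4 .$$

*(b) Every source with commuting $d$-dimensional signals and $\mathscr R(0)\le r$ has $g(0)\le(1-2^{-r})\log d+1$.*

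*(c) Every source with $d$-dimensional signals and $\mathscr R(0)\le r$ has $g(0)\le2(1-4^{-r})\log d+1$.*

Theorem 8 needs the output to be highly random given the labels. A per-copy condition does not normally force this. We add rare labels, with non-orthogonal side information, that do force it.

Let $T$ be any random nonempty subset of $[d]$, and let $0<\epsilon<1$. With probability $1-\epsilon$ put $Y=T$. Otherwise let $Y$ be a uniformly random nonempty subset of $T$. The associated *sample source* has label $X=(T,Y)$ and states
$$
\rho_{t,y}^A=\frac1{|y|}\sum_{a\in y}|a\rangle\langle a|,\qquad
|j_{t,y}\rangle=|t\rangle^{J_1}|u_y\rangle^{J_2},\qquad
|u_y\rangle=\frac1{\sqrt{|y|}}\sum_{c\in y}|c\rangle .
$$
By symmetry, $A$ is uniform on $T$ given $T$.

**Lemma 11.** *A sample source has $\mathscr R(0)\le I(T:A)+h(\epsilon)+\epsilon\log d$.*

*Proof.* Let $\mathcal N$ measure $J_2$ in the standard basis and output the result. This channel is feasible.

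Before the measurement $WAJ$ is pure. After it, $WAJ_1$ is pure for each outcome. Therefore
$$
I(B:W)\le I(B:WA)=S(J)-S(J_1|B)=S(J)-H(T|B).
$$
Given $T=t$, the state of $J_2$ is a mixture of $|u_t\rangle$, with weight $1-\epsilon$, and another state. Hence $S(J)\le H(T)+h(\epsilon)+\epsilon\log d$. The pairs $(T,B)$ and $(T,A)$ have the same distribution, so Lemma 6(b) completes the proof. ∎

**Lemma 12.** *For a sample source, suppose that a channel $A^nJ^n\to B^nF$ gives $\hat B_i\in Y_i$ with certainty for all $i$, as every exact channel does. Then*
$$
\Pr[\hat B^n=b^n\mid t^n,y^n]\le\prod_{i=1}^n\frac{2|y_i|-1}{|y_i|^2}.
$$
*In particular,*
$$
H(\hat B^n|T^n)\ge n(1-\epsilon)\,\mathbb E\log\frac{|T|^2}{2|T|-1}. \tag{7}
$$

*Proof.* Fix $t^n$ of positive probability, and fix $a^n,b^n\in t_1\times\dots\times t_n$. There is an operator $0\le E\le1$ on $\bigotimes_i\mathbb C^{t_i}$ such that the input $|a^n\rangle^{A^n}|t^n\rangle^{J_1^n}|v\rangle^{J_2^n}$ yields $b^n$ with probability $\langle v|E|v\rangle$.

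Whenever $a_l\in y_l\subseteq t_l$ for all $l$, the labels $(t^n,y^n)$ occur together with the signal value $a^n$ with positive probability. If in addition $b_i\notin y_i$ for some $i$, the hypothesis forces
$$
E\,|u_{y_1}\rangle\cdots|u_{y_n}\rangle=0 .
$$

The vectors $|u_{\{a_l,c\}}\rangle$ with $c\in t_l$, including $c=a_l$, span $\mathbb C^{t_l}$. If $b_i\ne a_i$, those in position $i$ with $c\ne b_i$ span $\mathbb C^{t_i\setminus\{b_i\}}$. For each such $i$, the operator $E$ thus annihilates $\mathbb C^{t_i\setminus\{b_i\}}\otimes\bigotimes_{l\ne i}\mathbb C^{t_l}$. Since $E\le1$,
$$
E\le\prod_{i:\,b_i\ne a_i}|b_i\rangle\langle b_i|_i .
$$

Now fix $y^n$. We may assume that $b_i\in y_i$ for all $i$, since otherwise the probability is zero. Given $a^n$, the probability of $b^n$ is at most $\prod_{i:\,a_i\ne b_i}|y_i|^{-1}$. The $a_i$ are independent and uniform on the $y_i$. Averaging over them gives, in position $i$, the factor
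$$\frac1{|y_i|}+\frac{|y_i|-1}{|y_i|^2}=\frac{2|y_i|-1}{|y_i|^2}.$$

For (7), use $H(\hat B^n|T^n)\ge H(\hat B^n|T^nY^n)$ and bound each conditional entropy below by the min-entropy. Every term $\log\frac{|y|^2}{2|y|-1}$ is nonnegative, and $Y=T$ with conditional probability at least $1-\epsilon$. ∎

The spanning argument uses blocks in which almost every label is rare. A code with vanishing distortion may ignore these blocks, but an exact channel may not. Linearity then carries their constraints over to the typical blocks.

*Proof of Theorem 10.* (a) Choose $s$ as in (6), and let $T$ be a uniformly random $s$-element subset. Then $I(T:A)=\log(1/\lambda)<r$. Choose $\epsilon>0$ so small that $\epsilon\log d\le1/3$ and Lemma 11 gives $\mathscr R(0)\le r$.

By (7), every exact channel satisfies
$$H(\hat B^n|T^n)\ge n(1-\epsilon)(\log s-1)\ge n(\log s-4/3).$$
Theorem 8 with $\eta=4/3$, together with (3) and (6), yields
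$$
g(0)\ge(1-\lambda)(\log d-3)\ge(1-2^{-r})\log d-4 .
$$

(b), (c) Every feasible channel gives $g(0)\le g_1(0)\le E_p(B:W)$. Apply Lemma 1 to the channel supplied by Lemma 6(b) or Lemma 6(a), respectively. ∎

Because of its additive constant, Theorem 10 exhibits a jump only for large $d$. A direct argument covers the smallest case.

**Theorem 13 (A binary signal).** *There is a source with five labels and diagonal $2\times2$ signals for which, under any faithful distortion, $\mathscr R(0)<0.52$ and $g(0)>0.56$.*

*Proof.* Take the sample source with $\epsilon=10^{-3}$, where $T$ equals $\{1\}$, $\{2\}$ or $\{1,2\}$ with probabilities $\frac14,\frac14,\frac12$. Here $I(T:A)=\frac12$, and Lemma 11 gives $\mathscr R(0)<0.52$.

Consider an exact channel, and let $\sigma$ be its average output on $V=B^nF$. Let $\sigma_{i,c}$ be the output given $T_i=\{c\}$. The states $\sigma_{i,1}$ and $\sigma_{i,2}$ have orthogonal supports. Their equal mixture $\omega_i$ is fixed by the dephasing of $B_i$, which is a two-block pinching. Hence
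$$
I(V:T_i)\ge\tfrac14S(\sigma_{i,1}\|\sigma)+\tfrac14S(\sigma_{i,2}\|\sigma)=\tfrac12\big(1+S(\omega_i\|\sigma)\big).
$$
By (1) and Lemma 7,
$$
S(V)\ge I(V:T^n)\ge\tfrac12\big(n+H(\hat B^n)-S(V)\big).
$$
Exactness and (1) give $I(\hat B^n:T^n)\ge n/2$. Adding (7) gives $H(\hat B^n)\ge\frac n2+\frac n2(1-\epsilon)\log\frac43$. Therefore
$$
\frac1nS(V)\ge\frac12+\frac{1-\epsilon}6\log\frac43>0.569,
$$
and (3) completes the proof. ∎

### C. Classical Side Information

**Theorem 14 (Continuity at zero).** *If the side information is classical and the distortion is faithful, then $g(0)=\mathscr R(0)$. The signals need not commute.*

*Proof.* By (2) and (3), it suffices to turn an optimal sequence of codes into exact channels with almost no increase in entropy. We first repair the supports of the outputs, then bound the cost of doing so, and finally correct the marginals.

*Step 1: A class of exact channels.* For each side-information value $j$, apply Theorem 2 to the signals that occur with $j$. Write $z=(j,c)$ for the resulting sectors $N_z\otimes Q_z\subseteq A$. Alice can read $z$ without disturbing the source. Let $q_z>0$ be its probability, and let $\bar\rho_z$ be the average state of $Q_z$.

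Given states $\chi_{z^n}$ on $N_{z_1}\cdots N_{z_n}F$, define a *replacement channel* as follows. It reads $z^n$, keeps the systems $Q_{z_i}$, and replaces the systems $N_{z_i}$ by $\chi_{z^n}$. Its action outside the support of the source is arbitrary.

Given $X_i$, the $z_l$ with $l\ne i$ are independent of the input in position $i$ and have distribution $q^{\otimes(n-1)}$. The channel is therefore exact if
$$
\mathbb E\big[\chi_{z^n}^{N_{z_i}}\,\big|\,z_i=z\big]=\omega_z\quad\text{for all }i\text{ and }z. \tag{8}
$$

*Step 2: Repairing the supports.* Purify $\bar\rho_z$ to $\phi_z$ on $Q_zG$, where $\dim G=d$. Regard $\theta_z=\omega_z\otimes\phi_z$ as a state on $AG$ or on $BG$. Its support projector is $\Pi_z=1^{N_z}\otimes\phi_z$.

Take an optimal sequence of codes. Dilate Bob's decoder to an isometry $M\to B^nF$, with range $\mathcal S$. Run the code on $\bigotimes_i\theta_{z_i}$, with the side information specified by $z^n$. The output $\xi_{z^n}$ is supported on $\mathcal S\otimes G^n$.

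Let $\theta_{z,n}$ be the $B_iG_i$ marginal of $\xi_{z^n}$, averaged over $z^n$ given $z_i=z$. It is the result of applying $\mathcal N_n$ to $\theta_z\otimes|j\rangle\langle j|$, so it does not depend on $i$. The limit of $\mathcal N_n$ is feasible. With the input on $J$ held at $j$, this limit fixes every signal that occurs with $j$. Theorem 2 then gives $\theta_{z,n}\to\theta_z$.

Choose a unit vector $v_z$ in the range of $\Pi_z$, and an orthonormal basis $\{e_{z,l}\}_{l\ge1}$ of its kernel. Let $\mathcal L_z$ be the channel on $BG$ with Kraus operators
$$L_{z,0}=\Pi_z,\qquad L_{z,l}=|v_z\rangle\langle e_{z,l}|\quad(l\ge1).$$
Apply $\mathcal L_{z_i}$ to every pair $B_iG_i$ of $\xi_{z^n}$. The resulting state $\xi'_{z^n}$ is supported on the range of $\bigotimes_i\Pi_{z_i}$, so it has the form
$$\xi'_{z^n}=\chi_{z^n}\otimes\phi_{z_1}\otimes\dots\otimes\phi_{z_n}.$$

The maps $\mathcal L_z$ are used only to define the states $\chi_{z^n}$, so Alice needs no access to $G$. Let $\mathcal M_n$ be the replacement channel of these states. Its average output on the source is $\bar\xi'=\mathbb E\operatorname{Tr}_{G^n}\xi'_{z^n}$. For $\mathcal M_n$, the left side of (8) is the state $\omega_{z,n}$ defined by $\mathcal L_z(\theta_{z,n})=\omega_{z,n}\otimes\phi_z$. In particular, $\omega_{z,n}\to\omega_z$.

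*Step 3: Bounding the entropy.* Let $\mathcal S_m$ be the span of all vectors obtained from $\mathcal S$ by an operator acting on at most $m$ of the $B_i$. Expanding in an operator basis that contains the identity gives
$$
\dim\mathcal S_m\le\nu(m)\dim M,\qquad\nu(m)=\sum_{w\le m}\binom nw(d^2-1)^w .
$$
For $\beta\le\frac12$ we have $\log\nu(\beta n)\le n(h(\beta)+2\beta\log d)$. The state $\bar\xi'$ is supported on $\mathcal S_n$, which has dimension at most $d^{2n}\dim M$.

Fix $\alpha\in(0,\frac14)$, and take $\gamma$ and $f$ from Lemma 4. Choose $\beta\in(0,\alpha]$ with $h(\beta)+2\beta\log d\le\gamma$.

Consider a Kraus operator $L=\bigotimes_iL_{z_i,l_i}$, and put $K=\{i:l_i\ne0\}$. Suppose that $|K|\le\beta n$, and define
$$
\tilde L=\Big(\bigotimes_{i\in K}L_{z_i,l_i}\Big)\otimes f\Big(\sum_{i\notin K}(1-\Pi_{z_i})\Big).
$$
The argument of $f$ has spectrum in $\{0,\dots,n\}$, and the projector onto its kernel is $\prod_{i\notin K}\Pi_{z_i}$. Thus $\|L-\tilde L\|\le2^{-\gamma n}$.

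Moreover, $\tilde L$ is a sum of operators that each act on at most $2\alpha n$ pairs $B_iG_i$. It therefore maps $\mathcal S\otimes G^n$ into $\mathcal S_{2\alpha n}\otimes G^n$. It follows that $L\xi_{z^n}L^\dagger$ has weight at most $2^{-2\gamma n}$ outside this last space. There are at most $\nu(\beta n)\le2^{\gamma n}$ such operators $L$.

The remaining Kraus operators have $|K|>\beta n$. Averaging over $z^n$ and over the Kraus outcome,
$$
\mathbb E|K|=n\sum_zq_z\operatorname{Tr}(1-\Pi_z)\theta_{z,n}=o(n).
$$
By Markov's inequality, their total probability tends to zero.

Hence $\bar\xi'$ has weight $\delta_n\to0$ outside $\mathcal S_{2\alpha n}$. Pinching onto this subspace and its complement in $\mathcal S_n$ cannot decrease entropy, so
$$
S(\bar\xi')\le1+\log\dim M+\log\nu(2\alpha n)+2\delta_nn\log d . \tag{9}
$$

*Step 4: Correcting the marginals.* Each $\omega_z$ has full rank on $N_z$, and $\omega_{z,n}\to\omega_z$. There are thus positive numbers $\kappa_n\to0$ and states $\omega'_{z,n}$ on $N_z$ such that
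$$
\omega_z=(1-\kappa_n)\,\omega_{z,n}+\kappa_n\,\omega'_{z,n}\quad\text{for all }z.
$$
Let $\mathcal M'_n$ be the replacement channel that prepares $\bigotimes_i\omega'_{z_i,n}$ and a fixed pure state on $F$. By (8), the channel $(1-\kappa_n)\mathcal M_n+\kappa_n\mathcal M'_n$ is exact. Its output entropy is at most $1+S(\bar\xi')+\kappa_nn\log d$.

Combining this with (3) and (9), and letting $n\to\infty$, we find
$$
g(0)\le\mathscr R(0)+h(2\alpha)+4\alpha\log d .
$$
Letting $\alpha\to0$ proves the theorem. ∎

## V. Discussion and Conclusion

For faithful distortions, the unassisted formula of [1] extends to $D=0$ whenever the side information is classical. With quantum side information it can fail by an unbounded amount. For commuting signals we have determined the worst case up to an additive constant. We note several consequences.

- **No fixed block length is accurate at all positive distortions.** By compactness and the continuity of $E_p$, we have $g_k(D)\to g_k(0)\ge g(0)$ as $D\downarrow0$. For the single source of Theorem 10(a), every $k$ therefore satisfies
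$$
\sup_{D>0}\big(g_k(D)-\mathscr R(D)\big)\ge(1-2^{-r})\log d-r-4 .
$$
The uniform convergence asserted in [1, Lemma 27(2)] must consequently be restricted to distortions bounded away from zero. That restricted form suffices for [1, Theorem 17], which is unaffected.

- **The qubit-entanglement region also needs $D>0$.** At $D=0$ and entanglement rate zero, [1, Theorem 22] would imply $\mathscr R(0)\ge g(0)$. Theorem 13 is a counterexample.

- **Shared randomness does not rescue exact codes.** The lower bound in Theorem 10(a) uses only that $\hat B_i\in Y_i$ with certainty. A zero-distortion code with shared randomness has this property for almost every seed. Its message entropy per copy, conditioned on the seed, obeys the same bound.

- **Faithfulness is needed in Theorem 14.** Regard $AJ$ of a sample source as the signal of a blind source, and let the distortion ignore the reproduced copy of $J$. Bob may fill that register with a fixed pure state, so $g$ and $\mathscr R$ are unchanged. The jump then occurs in blind compression, for a distortion permitted by [1].

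Two questions remain open. For noncommuting signals, the coefficients of $\log d$ in Theorem 10(a) and (c) differ by a factor of at most four, and we do not know the best one. We also have no criterion that decides whether a given source with non-orthogonal side information has a jump.

## Appendix

### A. Proof of Lemma 4

Choose $\mu\in(0,\alpha/2]$ with $h(\mu)<\alpha\sqrt\mu$. Put $m=\lfloor\mu n\rfloor$ and $t=\lfloor\alpha n/2\rfloor$. With $C_t$ the Chebyshev polynomial of the first kind, define
$$
f(w)=\prod_{l=1}^m\Big(1-\frac wl\Big)\cdot\frac{C_t\big(\frac{n+m-2w}{n-m}\big)}{C_t\big(\frac{n+m}{n-m}\big)} .
$$
This polynomial has degree at most $\alpha n$. It equals $1$ at $0$ and vanishes at $1,\dots,m$.

For integers $m<w\le n$, the product has absolute value $\binom{w-1}m\le2^{nh(\mu)}$, and the numerator has absolute value at most $1$. The denominator is at least
$$\frac12\Big(\frac{\sqrt n+\sqrt m}{\sqrt n-\sqrt m}\Big)^t\ge\frac12e^{2t\sqrt{m/n}}\ge2^{\alpha\sqrt\mu\,n-o(n)}.$$
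Any positive $\gamma<\alpha\sqrt\mu-h(\mu)$ therefore works. ∎

### B. Proof of Lemma 6

We begin with achievability in (b). A feasible channel with diagonal outputs is a measurement. For $R>I(B:W)$, Theorem 3 gives mixtures of measurements, each with at most $2^{nR}$ outcomes, whose marginals on $B_iX_i$ approach $\rho^{BX}$ uniformly in $i$.

The list of these $n$ marginals is a point of $\mathbb R^{nd|\Sigma|}$. By Carathéodory's theorem, a mixture of at most $nd|\Sigma|+1$ of the measurements gives the same list. Alice samples one of them privately, performs it, and sends its index and its outcome. The rate is $R+O(\frac{\log n}n)$, and the distortion tends to zero.

For the converses, take an optimal sequence with $\mathcal N_n\to\mathcal N$. By (1), data processing and the dimension bound,
$$
n\,I(B:W)_{\mathcal N_n(\psi)}\le I(B^n:W^n)\le I(M:W^n)\le2\log\dim M .
$$
Taking the limit proves (a).

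If the signals are diagonal, then $\mathcal N$ followed by dephasing is also feasible. Let $W'$ purify the state of $MW^n$. The string $\hat B^n$ is the outcome of a measurement of $M$, so
$$
n\,I(\hat B:W)_{\mathcal N_n(\psi)}\le I(\hat B^n:W^nW')\le S(W^nW')=S(M)\le\log\dim M .
$$
Taking the limit proves the converse in (b). ∎
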